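# Ritz multiplicities and exact convergence rate of the structure preserving infinite Arnoldi method for Hamiltonian delay eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyse the structure preserving shift-invert infinite Arnoldi method of Appeltans and Michiels in exact arithmetic, for real exponential polynomial initial functions that cause no breakdown. Its authors proved that the Krylov subspace meets the eigenspace of a pair of simple eigenvalues in dimension at most one, and left convergence open. We determine how many Ritz values converge to each eigenvalue, of any multiplicity, and show that there are no spurious nonzero limits. In particular, a nonzero semisimple imaginary pair that is present in the initial function is eventually approximated by exactly one pair, which is purely imaginary. For an eigenvalue $\lambda_0$ present in the initial function and a shift $\sigma$, the residual after $m$ iterations is $e^{o(m)}(\tau_{\rm e}/2)^{2m}|\lambda_0^2-\sigma^2|^m/(2m)!$, where the effective delay $\tau_{\rm e}$ is given by an algebraic formula. For arbitrary delays these limits are proved outside a set of iterations of density zero. No iterations are excluded if the delays are commensurate or a generic nondegeneracy condition holds. In these two cases we also obtain the sharp rate for the eigenvalue error, unless $\lambda_0$ or $-\lambda_0$ is a frequency of the initial function.

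## 1. Introduction

We study the eigenvalue problem $M(\lambda)v=0$ with characteristic matrix

$$M(\lambda)=\lambda I_{2n}-\sum_{k=-K}^{K}H_ke^{\lambda\tau_k},\tag{1.1}$$

where $K\ge1$, $0=\tau_0<\tau_1<\dots<\tau_K=:\tau$ and $\tau_{-k}=-\tau_k$. The coefficients are subject to the following assumption.

**Assumption 1.1.** The matrices $H_k$ are real and $(JH_{-k})^\top=JH_k$ for $k=0,\dots,K$, where $J=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix}$.

It follows that $M(-\lambda)=JM(\lambda)^\top J$. Hence $\det M$ is even and the spectrum is symmetric about both axes. Such problems arise in level set methods for the $\mathcal H_\infty$-norm of time-delay systems [14], where one must decide whether there are purely imaginary eigenvalues.

For Hamiltonian matrices, Mehrmann and Watkins [13] preserve this symmetry by mapping $\pm\lambda$ to the double eigenvalue $1/(\lambda^2-\sigma^2)$ and working in a $J$-neutral Krylov subspace. Related methods for pencils and matrix polynomials are given in [12, 2]. Appeltans and Michiels [1] extended the approach to (1.1) using the infinite Arnoldi method [10].

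Their main theorem [1, Theorem 3.5] concerns a pair $\pm\lambda\ne0$ of simple eigenvalues. It states that the Krylov subspace meets the span of the two eigenfunctions in dimension at most one. This suggests that the pair is approximated by a single Ritz value, but does not imply it. Indeed, a Krylov subspace that contains an eigenfunction forces a breakdown, so without breakdown the intersection is always trivial. The convergence analysis, including the role of the initial function and the inner product, is left in [1] for future work.

We know of two kinds of related convergence results.

- Super-geometric upper bounds hold for the eigenvalues of spectral discretizations of delay equations [5]. Provoost and Michiels [17] relate these discretizations to tau methods, to Padé approximation and to the discretization behind [10]. These bounds concern the whole discretized problem, not its projection on a Krylov subspace.
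- For compact operators on a Hilbert space, singular values give superlinear upper bounds for Krylov methods [15, 16]. These do not apply directly, because the operator of [1] contains a point evaluation and is unbounded in the inner product used by the algorithm.

The aim of this paper is to replace the dimension bound of [1] by a count of the Ritz values together with their exact rate of convergence. The result is Theorem 4.4. As an instance, take commensurate delays, a real polynomial initial function that causes no breakdown, and a semisimple eigenvalue $\lambda_0\ne0$ that is present in the initial function. For all large $m$, exactly one computed eigenvalue $\lambda_m$ is then close to $\lambda_0$. It is purely imaginary if $\lambda_0$ is, and

$$\limsup_{m\to\infty}\;m^2\,|\lambda_m-\lambda_0|^{1/m}=\frac{e^2\tau_{\rm e}^2}{16}\,|\lambda_0^2-\sigma^2|.$$

The effective delay $\tau_{\rm e}$ lies between $\tau$ and $2n\tau$. The theorem also covers defective and zero eigenvalues, and incommensurate delays. In the last case it excludes a sparse set of iterations unless a generic nondegeneracy condition holds. Rounding errors are not analysed.

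The proof identifies the Krylov subspace with the image of a space of scalar functions on $[-\tau_{\rm e},\tau_{\rm e}]$. A Bézout identity with controlled supports then reduces the rate to Chebyshev's extremal problem.

Section 2 recalls the method and gives some preliminary results. Section 3 develops the scalar model, and Section 4 proves the main theorem. Section 5 applies it to an example from [1], and Section 6 concludes. Three technical proofs are given in the appendices.

## 2. Preliminary results

Throughout, $\jmath$ is the imaginary unit, $\partial$ denotes differentiation, $\|\cdot\|_{l,a}$ is the norm of $C^l[-a,a]$, and $z:=\lambda^2-\sigma^2$. Spans are taken over $\mathbb C$. Constants $C$ and $c>0$ do not depend on the iteration number $m$.

### 2.1. The structure preserving infinite Arnoldi method

Let $X=C([-\tau,\tau],\mathbb C^{2n})$ and $L\varphi=\varphi'(0)-\sum_kH_k\varphi(\tau_k)$. The operator $\mathcal H\varphi=\varphi'$, defined on the $C^1$ functions with $L\varphi=0$, has the same eigenvalues as (1.1). For all other $\lambda$, variation of constants gives its resolvent $G_\lambda=(\mathcal H-\lambda)^{-1}$:

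$$G_\lambda\phi(\theta)=\int_0^\theta e^{\lambda(\theta-s)}\phi(s)\,ds+e^{\lambda\theta}M(\lambda)^{-1}\Big(-\phi(0)+\sum_kH_k\int_0^{\tau_k}e^{\lambda(\tau_k-s)}\phi(s)\,ds\Big).\tag{2.1}$$

Put $\mathcal A=G_\sigma G_{-\sigma}$; this is the operator $\mathcal R_\sigma^{-1}$ of [1]. By the resolvent identity,

$$\mathcal A(I-z\mathcal A)^{-1}=G_\lambda G_{-\lambda}=\frac{G_\lambda-G_{-\lambda}}{2\lambda}.\tag{2.2}$$

The nonzero eigenvalues of $\mathcal A$ are the numbers $\mu=1/(\lambda_0^2-\sigma^2)$, with $\lambda_0$ an eigenvalue of (1.1).

If $\phi$ and $\psi$ have Chebyshev coefficients $a_l$ and $b_l$ on $[-\tau,\tau]$, their inner product is

$$\langle\phi,\psi\rangle=\sum_{l\ge0}b_l^Ha_l=\frac1\pi\int_{-\tau}^{\tau}(2\psi(\theta)-b_0)^H\phi(\theta)\,w(\theta)\,d\theta,\qquad w(\theta)=(\tau^2-\theta^2)^{-1/2}.\tag{2.3}$$

The associated norm $\|\cdot\|$ is equivalent to that of $L^2(w\,d\theta)$. In exact arithmetic, [1, Algorithm 3.1] is the Arnoldi method for $\mathcal A$ in this inner product. We write

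$$\mathrm K_m=\operatorname{span}\{\phi_1,\mathcal A\phi_1,\dots,\mathcal A^{m-1}\phi_1\},\qquad \mathrm K_\infty=\bigcup_m\mathrm K_m.$$

Assumption 1.1 and the following assumption are in force from now on.

**Assumption 2.1.** The shift $\sigma$ is real or purely imaginary and is not an eigenvalue. The initial function $\phi_1$ is real-valued, has norm one, and is a finite sum of terms $v\theta^je^{\alpha\theta}$ with $\alpha\in\mathbb C$. The method does not break down.

We call the numbers $\alpha$ the *frequencies* of $\phi_1$. This class contains the polynomial and the exponential initial functions proposed in [1]. Fix an even monic polynomial $\chi$ whose zeros are the numbers $\pm\alpha$ and which satisfies $\chi(\partial)\phi_1=0$.

The method produces orthonormal functions $\phi_1,\phi_2,\dots$ and real unreduced Hessenberg matrices $\Psi_m\in\mathbb R^{m\times m}$. The eigenvalues of $\Psi_m$ are the Ritz values. With $\pi_m(x)=\det(xI-\Psi_m)$, the standard Arnoldi identities read

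$$\pi_m(\mathcal A)\phi_1=\delta_m\phi_{m+1},\qquad \delta_m=\min_{f\in\mathrm K_m}\|\mathcal A^m\phi_1+f\|.\tag{2.4}$$

We also use the neutrality of the Krylov subspace.

**Proposition 2.2** ([1, Proposition 3.4]). *For all $\varphi,\psi\in\mathrm K_\infty$,*

$$\psi(0)^\top J\varphi(0)=\sum_{k=1}^K\int_0^{\tau_k}\Big(\psi(\theta-\tau_k)^\top JH_k\varphi(\theta)-\psi(\theta)^\top JH_{-k}\varphi(\theta-\tau_k)\Big)d\theta.$$

### 2.2. Two inverse inequalities

Let $\mathcal V$ denote integration from a fixed point of $[-a,a]$, which is $0$ unless stated otherwise. On $L^2[-a,a]$ and on each $C^l[-a,a]$, this operator is compact and has no nonzero eigenvalues. The spectral radius formula therefore gives, on each of these spaces,

$$\|(I-\sigma^2\mathcal V^2)^{\pm m}\|\le e^{o(m)}.\tag{2.5}$$

**Lemma 2.3.** *For fixed $l$ and all $f\in\mathrm K_m$,*

$$|f(0)|\le C\sqrt m\,\|f\|\qquad\text{and}\qquad\|f\|_{l,\tau}\le e^{o(m)}\|f\|.$$

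*Proof.* We have $Q(\partial)f=0$, where $Q(\lambda)=\chi(\lambda)(\lambda^2-\sigma^2)^m$ has degree $q=2m+\deg\chi$.

The first bound uses shift invariance, as in [4]. Let $f_1,\dots,f_q$ be an $L^2[0,\tau]$-orthonormal basis of the scalar solutions of this equation. Since $\int_0^\tau\sum_i|f_i|^2=q$, some $t\in[0,\tau]$ satisfies $\sum_i|f_i(t)|^2\le q/\tau$. Expanding the components of $f(\cdot-t)$ in this basis gives

$$|f(0)|^2\le\frac q\tau\int_{-t}^{\tau-t}|f|^2\le Cm\|f\|^2.$$

For the second bound, let $\tilde Q(x)=x^qQ(1/x)$. This is $(1-\sigma^2x^2)^m$ times a fixed polynomial with constant term one. As $\partial^q\tilde Q(\mathcal V)=Q(\partial)$, the function $p=\tilde Q(\mathcal V)f$ is a polynomial of degree less than $q$. By (2.5) and the inequalities of Markov and Nikolskii [7],

$$\|f\|_{l,\tau}\le e^{o(m)}\|p\|_{l,\tau}\le e^{o(m)}\|p\|_{L^2}\le e^{o(m)}\|f\|_{L^2}.\qquad\square$$

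### 2.3. The closed Krylov subspace

To accommodate the term $\phi(0)$ in (2.1), we use the product space that is customary for delay equations [6]. Let $X_+\cong\mathbb C^{2n}\times L^2(w\,d\theta)$ be the completion of $X$ for

$$\langle\phi,\psi\rangle_+=\langle\phi,\psi\rangle+\psi(0)^H\phi(0).$$

This inner product serves only in the analysis. From here on, norms of operators refer to $X_+$.

**Lemma 2.4.** *The operator $\mathcal A$ extends to a trace class operator on $X_+$. For $q\ge1$, $\mathcal A^q$ maps $X_+$ boundedly into $C^{2q-1}$. For large $t>0$,*

$$\|\mathcal A(I+t\mathcal A)^{-1}\|\le Ct^{-1/2}.$$

*Proof.* By (2.1), $G_\lambda$ is bounded from $X_+$ to $X$ and from $C^j$ to $C^{j+1}$. This gives the claim on $\mathcal A^q$.

For an orthonormal basis $(e_i)$ of $X_+$, it also gives $\sum_i|G_\lambda e_i(\theta)|^2\le C$ uniformly in $\theta$. Hence $\sum_i\|G_\lambda e_i\|_+^2<\infty$, and $\mathcal A$ is a product of two Hilbert–Schmidt operators.

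Finally, $M(\lambda)^{-1}$ is bounded for large imaginary $\lambda$, and so is $G_\lambda$. Apply (2.2) with $\lambda^2=\sigma^2-t$. $\square$

Let $Y$ be the closure of $\mathrm K_\infty$ in $X_+$. For a nonzero eigenvalue $\mu$ of $\mathcal A$, let $\mathcal P_\mu$ be its spectral projection, and put

$$\xi_j=(\mathcal A-\mu)^j\mathcal P_\mu\phi_1,\qquad \nu(\mu)=\min\{j\ge0:\xi_j=0\}.\tag{2.6}$$

Equivalently, $\nu(\mu)$ is the order of the pole of $(I-z\mathcal A)^{-1}\phi_1$ at $z=1/\mu$. We say that $\mu$, and the corresponding $\pm\lambda_0$, are *present* in $\phi_1$ if $\nu(\mu)\ge1$. If $\lambda_0\ne0$ is semisimple, that is, a simple pole of $M^{-1}$, then $\nu(\mu)\le1$ by (2.1) and (2.2).

**Proposition 2.5.** *The intersection of $Y$ with the range of $\mathcal P_\mu$ has the basis $\xi_0,\dots,\xi_{\nu(\mu)-1}$. In particular, $Y$ meets the eigenspace of every $\mu\neq0$ in dimension at most one. Moreover,*

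$$\det(I-z\mathcal A|_Y)=\prod_\mu(1-z\mu)^{\nu(\mu)}.\tag{2.7}$$

*Proof.* The space $Y$ is invariant under $(I-z\mathcal A)^{-1}$ for small $z$, and by analytic continuation wherever this inverse exists. It is therefore invariant under $\mathcal P_\mu$. As $\mathcal P_\mu$ has finite rank, the intersection equals $\mathcal P_\mu Y=\mathcal P_\mu\mathrm K_\infty$. This space is spanned by the single Jordan chain (2.6).

The determinant of a trace class operator is the product over its eigenvalues, counted with algebraic multiplicity [18, Chapter 3]. This gives (2.7). $\square$

This proof is valid for every $\phi_1\in X$, so the proposition contains [1, Theorem 3.5]. It remains to pass from $\mathcal A|_Y$ to the matrices $\Psi_m$ and to find the rate.

## 3. A scalar model for the Krylov subspace

In this section we determine the asymptotic size of $\delta_m$.

### 3.1. The effective delay

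Let $U\subset X$ be the finite-dimensional kernel of $\chi(\partial)$. For $\chi(\lambda)\ne0$, let $u_\lambda\in U$ solve $(\partial-\lambda)u_\lambda=\phi_1$. Then $G_\lambda\phi_1=u_\lambda-e^{\lambda\cdot}M(\lambda)^{-1}Lu_\lambda$. By (2.2), the generating function $r(\lambda):=(I-z\mathcal A)^{-1}\phi_1$ satisfies

$$r(\lambda)=u(\lambda)+e^{\lambda\cdot}M(\lambda)^{-1}b(\lambda)+e^{-\lambda\cdot}M(-\lambda)^{-1}b(-\lambda),\tag{3.1}$$

where

$$b(\lambda)=-\frac z{2\lambda}Lu_\lambda,\qquad u(\lambda)=\phi_1+z\big(\partial^2|_U-\lambda^2\big)^{-1}\phi_1.$$

Both functions are rational in $\lambda$. The function $u$ is even, takes values in $U$, and has poles only at zeros of $\chi$. We have $b\not\equiv0$, since otherwise $\mathrm K_\infty\subset U$ and the method would break down. For a constant initial function $x_0$,

$$b(\lambda)=\frac z{2\lambda^2}M(0)x_0.\tag{3.2}$$

Let $\mathbb F=\mathbb C(\lambda)$, and let $\mathcal Q$ be the ring of finite sums $f=\sum_{\gamma\in\mathbb R}f_\gamma e^{\gamma\lambda}$ with $f_\gamma\in\mathbb F$. The *exponents* of $f$ are the $\gamma$ with $f_\gamma\ne0$. The largest and the smallest are denoted by $\deg^+f$ and $\deg^-f$, and their difference is the *width* of $f$. We call $f$ a *quasi-polynomial* if all $f_\gamma$ are polynomials, and we put $f^*(\lambda)=f(-\lambda)$. The same terms are used for vectors.

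Let $\Gamma$ be the additive group generated by the delays. The delays are commensurate exactly when $\Gamma$ has rank one. The elements of $\mathcal Q$ with exponents in $\Gamma$ form a Laurent polynomial ring $\mathcal Q_\Gamma$ over $\mathbb F$, which has unique factorization.

**Definition 3.1.** Let $\tilde N$ be the vector obtained by stacking $(\operatorname{adj}M)b$ and $((\operatorname{adj}M)b)^*$. Let $\Delta$ be a greatest common divisor of its $4n$ entries in $\mathcal Q_\Gamma$, and put $N=\tilde N/\Delta$. The *effective delay* is

$$\tau_{\rm e}=\tau+\tfrac12\operatorname{width}N.$$

The effective delay satisfies

$$\tau\le\tau_{\rm e}\le\min\{2n,\,r_H+1\}\,\tau,\qquad r_H=\operatorname{rank}[H_1\ \cdots\ H_K].\tag{3.3}$$

Indeed, after a constant row transformation only $r_H$ rows of $M$ contain positive exponents. Thus $\deg^+\operatorname{adj}M\le\min\{2n-1,r_H\}\tau$. The identity $M^*=JM^\top J$ gives the corresponding bound for $\deg^-$, and division by $\Delta$ does not increase the width.

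Put $D=\det M/\Delta$. This lies in $\mathcal Q_\Gamma$, because $M(\operatorname{adj}M)b=b\det M$ and $b$ has a nonzero entry in $\mathbb F$.

We now normalize $\Delta$ by units of $\mathcal Q$, which does not change $\tau_{\rm e}$. Since $\Delta^*$ is also a greatest common divisor, $\Delta^*=\beta e^{\gamma\lambda}\Delta$ with $\beta\in\mathbb F$. After multiplication by $e^{\gamma\lambda/2}$ we have $\Delta^*=\beta\Delta$. A further multiplication by $1+\beta$, or by $\lambda$ if $\beta=-1$, makes $\Delta$ even. Finally we divide $\Delta$ by an even polynomial, chosen so that $D$, $N$ and $Du$ are quasi-polynomials. Then

$$D^*=D,\qquad N=\begin{bmatrix}N_0\\N_0^*\end{bmatrix},\qquad MN_0=Db,\qquad \deg^\pm N=\pm(\tau_{\rm e}-\tau).\tag{3.4}$$

In particular, the exponents of $D$ lie in $[-\tau_{\rm e},\tau_{\rm e}]$.

The lower bound for $\delta_m$ rests on the next proposition. For incommensurate delays, Bézout identities with right-hand side $1$ meet arithmetic obstacles [3]. We avoid them by allowing a right-hand side of small width.

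**Proposition 3.2.** *Let $0<\varepsilon<\tau_{\rm e}$; for commensurate delays, $\varepsilon=0$ is also allowed. There are an even quasi-polynomial $E\neq0$ with exponents in $[-\varepsilon,\varepsilon]$ and a finite set $\mathcal F$ of quasi-polynomial vectors with the following property. For every real $s$ with $|s|\le\tau_{\rm e}-\varepsilon$,*

$$e^{s\lambda}E=y^\top N$$

*for some $y=e^{\gamma\lambda}y_0$ with $\gamma\in\mathbb R$, $y_0\in\mathcal F$, and all exponents of $y$ in $[-\tau,\tau]$.*

*Proof.* See Appendix A. $\square$

### 3.2. The model

Define even entire functions $c_j$ by $\cosh(\lambda s)=\sum_{j\ge0}c_j(s)z^j$. Then $c_0(s)=\cosh(\sigma s)$ and $(\partial^2-\sigma^2)c_j=c_{j-1}$. Hence

$$\mathrm S_m:=\operatorname{span}\{c_0,\dots,c_{m-1}\}$$

is the space of even solutions of $(\partial^2-\sigma^2)^mg=0$. For $\sigma=0$ it consists of the even polynomials of degree less than $2m$.

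**Lemma 3.3.** *For fixed $a>0$ and $l\ge0$,*

$$\min_{g\in c_m+\mathrm S_m}\|g\|_{l,a}=e^{o(m)}\,\frac{(a/2)^{2m}}{(2m)!}.$$

*Proof.* See Appendix B. $\square$

A quasi-polynomial $f$ acts on entire functions by $(f(\partial)g)(s)=\sum_\gamma(f_\gamma(\partial)g)(s+\gamma)$. This action respects products, and $f(\partial)e^{\lambda\cdot}=f(\lambda)e^{\lambda\cdot}$. For an even entire scalar function $g$, we define

$$Wg=2N_0(\partial)g+\big((Du)(\partial)g\big)(0)\in X.$$

The second term is an element of $U$, since $Du$ is a $U$-valued quasi-polynomial.

**Proposition 3.4.** *Let $\varepsilon$ be as in Proposition 3.2.*

1. *There are $\kappa\ge0$ and $D_0\ne0$ such that, for all $m$, $W\mathrm S_{m+\kappa}=\mathrm K_m$ and $Wc_{m+\kappa}\in D_0\mathcal A^m\phi_1+\mathrm K_m$.*
2. *There are an integer $l$ and an even quasi-polynomial $F\ne0$ such that, for all even entire $g$ and all $j\ge0$,*
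$$\|Wg\|_{0,\tau}\le C\|g\|_{l,\tau_{\rm e}},\qquad \|F(\partial)g\|_{j,\tau_{\rm e}-\varepsilon}\le C_j\|Wg\|_{j+l,\tau}.\tag{3.5}$$
*If $\varepsilon=0$, then $F$ is a polynomial.*

*Proof.* The first inequality in (3.5) follows from the location of the exponents of $N_0$ and $Du$.

By (3.1) and (3.4), $W\cosh(\lambda\cdot)=D(\lambda)r(\lambda)$. The even entire function $D$ has an expansion $z^\kappa(D_0+D_1z+\cdots)$ with $D_0\ne0$. Comparing powers of $z$ gives $Wc_j=0$ for $j<\kappa$, and

$$Wc_{m+\kappa}=\sum_{i=0}^mD_i\mathcal A^{m-i}\phi_1.$$

This proves the first assertion.

For $|s|\le\tau_{\rm e}-\varepsilon$ and any entire $h$, Proposition 3.2 gives $(E(\partial)h)(s)=(y(\partial)^\top N(\partial)h)(0)$. As $\mathcal F$ is finite, the modulus of this is at most $C\|N(\partial)h\|_{l',\tau}$, with $C$ and $l'$ independent of $s$. Applying the bound to the derivatives of $h$ yields

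$$\|E(\partial)h\|_{j,\tau_{\rm e}-\varepsilon}\le C_j\|N(\partial)h\|_{j+l',\tau}.$$

Take $h=\chi(\partial)g$. Since $h$ is even, $(N_0^*(\partial)h)(\theta)=(N_0(\partial)h)(-\theta)$. Moreover, $2N_0(\partial)h=\chi(\partial)Wg$. The second inequality follows with $F=E\chi$ and any $l\ge l'+\deg\chi$. $\square$

**Theorem 3.5.** *For arbitrary delays, $\delta_m=e^{o(m)}(\tau_{\rm e}/2)^{2m}/(2m)!$. Equivalently,*

$$\lim_{m\to\infty}m^2\delta_m^{1/m}=\frac{e^2\tau_{\rm e}^2}{16}.$$

*Proof.* Shifting $m$ by a fixed integer changes the expression in Lemma 3.3 only by a factor $e^{o(m)}$. For $g\in c_{m+\kappa}+\mathrm S_{m+\kappa}$, (2.4) and Proposition 3.4 give

$$|D_0|\delta_m\le\|Wg\|\le C\|g\|_{l,\tau_{\rm e}}.$$

The upper bound follows from Lemma 3.3.

For the lower bound, fix a small $\varepsilon>0$ and choose $g\in c_{m+\kappa}+\mathrm S_{m+\kappa}$ with $Wg=D_0\delta_m\phi_{m+1}$. By (3.5) and Lemma 2.3,

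$$\|F(\partial)g\|_{0,\tau_{\rm e}-\varepsilon}\le e^{o(m)}\delta_m.$$

Write $F=z^{\kappa'}(F_0+\cdots)$ with $F_0\ne0$. Since $F(\partial)\cosh(\lambda\cdot)=F(\lambda)\cosh(\lambda\cdot)$, we have $F(\partial)g\in F_0c_{m'}+\mathrm S_{m'}$ with $m'=m+\kappa-\kappa'$. Lemma 3.3 and Stirling's formula give

$$\liminf_{m\to\infty} m^2\delta_m^{1/m}\ge\frac{e^2(\tau_{\rm e}-\varepsilon)^2}{16}.$$

Let $\varepsilon\to0$. $\square$

*Remark 3.6.* The argument bounds the minimum in (2.4) from below whenever $b\not\equiv0$. Absence of breakdown is therefore equivalent to $b\not\equiv0$. For a constant initial function, this means $M(0)x_0\ne0$.

## 4. Convergence of the Ritz values

The algorithm projects orthogonally for $\langle\cdot,\cdot\rangle$, whereas $\mathcal A$ is of trace class for $\langle\cdot,\cdot\rangle_+$. We first compare the two projections. In this section all operators are restricted to $Y$. Let $P_m$ be the $\langle\cdot,\cdot\rangle_+$-orthogonal projection onto $\mathrm K_m$, and put

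$$h_m=\|(I-P_m)\mathcal AP_m\|,\qquad \rho_m=\max_{0\ne f\in\mathrm K_m}\frac{\|f\|_+}{\|f\|}.$$

By Lemma 2.3, $\rho_m\le C\sqrt m$.

**Proposition 4.1.** *Along any sequence $m\to\infty$ for which $\rho_mh_m\to0$, the polynomials $\det(I-z\Psi_m)$ converge locally uniformly to (2.7).*

*Proof.* Let $\Pi_mf=\sum_{j\le m}\langle f,\phi_j\rangle\phi_j$. Then $\|\Pi_m\|\le\rho_m$ and $\det(I-z\Psi_m)=\det(I-z\Pi_m\mathcal AP_m)$. The difference

$$\Pi_m\mathcal AP_m-P_m\mathcal AP_m=\Pi_m(I-P_m)\mathcal AP_m$$

has rank at most one, so its trace norm is at most $\rho_mh_m$. Since $P_m\to I$ strongly on $Y$ and $\mathcal A$ is of trace class, $P_m\mathcal AP_m\to\mathcal A$ in trace norm. The claim follows because the determinant is Lipschitz continuous on sets that are bounded in trace norm [18, Chapter 3]. $\square$

We call $\phi_1$ *nondegenerate* if the form $x^\top Jy$ is nondegenerate on the space

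$$Z=\{f(0):f\in\mathrm K_\infty\}.$$

This holds, for example, when the vectors $\phi_1(0),\phi_2(0),\dots$ span $\mathbb C^{2n}$. Appendix C shows that, for any given delays and shift, it holds for generic coefficient matrices and constant initial functions.

**Proposition 4.2.** *The following assertions hold.*

1. *We have $h_m\to0$. There is a set $\mathcal E\subset\mathbb N$ with $\sum_{m\in\mathcal E}m^{-1/2}<\infty$ such that $\rho_mh_m\to0$ outside $\mathcal E$.*
2. *If $\phi_1$ is nondegenerate, then $\rho_m$ is bounded.*
3. *If the delays are commensurate, then $h_m\le Cm^{-3/4}$.*

*In the last two cases, $\rho_mh_m\to0$ along the full sequence.*

*Proof.* (1) Let $(e_j)$ be obtained by orthonormalizing $(\phi_j)$ in $X_+$. Then $h_m=|\langle\mathcal Ae_m,e_{m+1}\rangle_+|$, so $\sum h_m$ is at most the trace norm of $\mathcal A$. Choose positive $\epsilon_m\to0$ with $\sum h_m/\epsilon_m<\infty$, and take $\mathcal E=\{m:\sqrt m\,h_m>\epsilon_m\}$.

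(2) Fix $\psi_1,\dots,\psi_d\in\mathrm K_\infty$ whose values at $0$ form a basis of $Z$. For $f\in\mathrm K_\infty$, nondegeneracy gives $|f(0)|\le C\max_i|\psi_i(0)^\top Jf(0)|$. By Proposition 2.2, the right-hand side is at most $C\|f\|$.

(3) We use Proposition 3.4 with $\varepsilon=0$, so that $F$ is an even polynomial. Fix $j\ge l$ and let $f=Wg\in\mathrm K_\infty$.

First we find a preimage of $f$ with controlled norm. Let $g_1$ solve $F(\partial)g_1=F(\partial)g$ with zero initial data at $0$. It is even and entire, and (3.5) gives $\|g_1\|_{j,\tau_{\rm e}}\le C\|f\|_{j+l,\tau}$. The function $g-g_1$ lies in the finite-dimensional space of even solutions of $F(\partial)h=0$. A fixed right inverse of the restriction of $W$ to this space provides an element $g_2$ of it with

$$Wg_2=f-Wg_1,\qquad \|g_2\|_{j,\tau_{\rm e}}\le C\|f-Wg_1\|_{0,\tau}.$$

Thus $\tilde g=g_1+g_2$ satisfies $W\tilde g=f$ and $\|\tilde g\|_{j,\tau_{\rm e}}\le C\|f\|_{j+l,\tau}$.

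By Jackson's theorem [7], some polynomial $p$ of degree less than $m$ satisfies

$$\|e^{-\sigma\cdot}\tilde g-p\|_{l,\tau_{\rm e}}\le Cm^{l-j}\|\tilde g\|_{j,\tau_{\rm e}}.$$

The even part of $e^{\sigma\cdot}p$ lies in $\mathrm S_m$, and $W\mathrm S_m\subset\mathrm K_m$. Hence $\|(I-P_m)f\|_+\le Cm^{l-j}\|f\|_{j+l,\tau}$. Take $q=4l+2$, $j=2q-1-l$ and $f\in\mathcal A^q\mathrm K_\infty$. By Lemma 2.4 and the density of $\mathrm K_\infty$ in $Y$,

$$\|(I-P_m)\mathcal A^q\|\le Cm^{-3q/2}.\tag{4.1}$$

It remains to lower the power. Let $\Phi(x)=\prod_{k=1}^qkx/(1+kx)$. Partial fraction expansions of $1-\Phi$ and of $x^{-q}\Phi$ give constants $\alpha_k,\beta_k$ with

$$1=\sum_{k=1}^q\frac{\alpha_k+\beta_kx^q}{1+kx}.$$

Consequently, for large $t$,

$$\mathcal A=\sum_{k=1}^q(\alpha_k+\beta_kt^q\mathcal A^q)\,\mathcal A(I+kt\mathcal A)^{-1}.$$

Lemma 2.4 and (4.1) now yield $\|(I-P_m)\mathcal A\|\le Ct^{-1/2}(1+t^qm^{-3q/2})$. Choose $t=m^{3/2}$. $\square$

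Next we show that the Ritz values cannot converge at a better rate than the residuals, in contrast with the self-adjoint case. The reason is the endpoint singularity of the Chebyshev weight.

**Proposition 4.3.** *Let $\mu=1/(\lambda_0^2-\sigma^2)$, where neither $\lambda_0$ nor $-\lambda_0$ is a frequency of $\phi_1$. Then*

$$\limsup_{m\to\infty}\big(|\pi_m(\mu)|/\delta_m\big)^{1/m}\ge1.$$

*Proof.* Suppose not. By Lemma 2.3, the series $y=\sum_{m\ge0}\overline{\pi_m(\mu)}\,\delta_m^{-1}\phi_{m+1}$, with $\pi_0=\delta_0=1$, converges in every $C^l[-\tau,\tau]$. By (2.4), $\langle p(\mathcal A)\phi_1,y\rangle=p(\mu)$ for $p=\pi_m$, and hence for all polynomials $p$. Therefore $\langle r(\lambda),y\rangle=1/(1-z\mu)$ for small $z$, and then as an identity of meromorphic functions.

By (2.3), there is a smooth $\tilde y$ with $\langle f,y\rangle=\int\tilde y^\top f\,w\,d\theta$ for all $f$. Put $\hat y(\lambda)=\int e^{\lambda\theta}\tilde y\,w\,d\theta$. Then (3.1) and (3.4) give

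$$\hat y(\lambda)^\top N_0(\lambda)+\hat y(-\lambda)^\top N_0(-\lambda)=D(\lambda)\Big(\frac1{1-z\mu}-\langle u(\lambda),y\rangle\Big).\tag{4.2}$$

The bracket is rational. It is not zero, because its first term has a pole at $\lambda_0$ and its second does not.

Let $\lambda=\jmath\omega$ with $\omega\to+\infty$. By a trigonometric sum we mean a finite linear combination of functions $e^{\jmath\gamma\omega}$ with $\gamma\in\mathbb R$. A nonzero trigonometric sum is bounded and does not tend to zero. The right-hand side of (4.2) has the form

$$\omega^k\big(t(\omega)+O(1/\omega)\big),\tag{4.3}$$

with $k\in\mathbb Z$ and $t$ a nonzero trigonometric sum.

After the substitution $\theta=\tau\cos\vartheta$, the integrals $\hat y(\pm\jmath\omega)$ have a smooth periodic amplitude and two nondegenerate stationary points. The method of stationary phase [9, Theorem 7.7.5] gives complete expansions

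$$\hat y(\pm\jmath\omega)\sim\sum_{i\ge0}\omega^{-i-1/2}\big(\alpha_i^\pm e^{\jmath\omega\tau}+\beta_i^\pm e^{-\jmath\omega\tau}\big).$$

So the left-hand side of (4.2) either decays faster than every power, or has the form (4.3) with $k\in\mathbb Z+\frac12$. Both alternatives are contradictions. $\square$

We can now prove the main result.

**Theorem 4.4.** *Under Assumptions 1.1 and 2.1, there is a set $\mathcal E\subset\mathbb N$ with $\sum_{m\in\mathcal E}m^{-1/2}<\infty$ such that the following holds as $m\to\infty$ outside $\mathcal E$.*

1. *Locally uniformly in $z\in\mathbb C$,*
$$\det(I-z\Psi_m)\to\prod_\mu(1-z\mu)^{\nu(\mu)}.$$
*Thus exactly $\nu(\mu)$ Ritz values, counted with multiplicity, converge to each nonzero eigenvalue $\mu$ of $\mathcal A$. The Ritz values have no other nonzero accumulation points.*

2. *Let $\lambda_0$ be an eigenvalue of (1.1), $\mu=1/(\lambda_0^2-\sigma^2)$ and $\nu=\nu(\mu)\ge1$. Let $\mu_m\to\mu$ be Ritz values, with Ritz functions $\psi_m$ of norm one. Then*
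$$\lim\;m^2\|\mathcal A\psi_m-\mu_m\psi_m\|^{1/m}=\frac{e^2\tau_{\rm e}^2}{16}\,|\lambda_0^2-\sigma^2|,\tag{4.4}$$
$$\limsup\;m^2|\mu_m-\mu|^{\nu/m}\le\frac{e^2\tau_{\rm e}^2}{16}\,|\lambda_0^2-\sigma^2|.\tag{4.5}$$

3. *If the delays are commensurate or $\phi_1$ is nondegenerate, one can take $\mathcal E=\emptyset$. If in addition neither $\lambda_0$ nor $-\lambda_0$ is a frequency of $\phi_1$, then equality holds in (4.5).*

*Proof.* The first assertion and the claim $\mathcal E=\emptyset$ follow from Propositions 4.1 and 4.2 and Hurwitz's theorem.

Let $p_m$ be the monic polynomial of degree $\nu$ whose zeros are the Ritz values near $\mu$. On a small closed disc around $\mu$ we can write

$$x^{-m}\pi_m(x)=\det(I-x^{-1}\Psi_m)=p_m(x)g_m(x),\tag{4.6}$$

where the analytic functions $g_m$ converge uniformly to a function $g$ without zeros. Put $\eta_m=m^\nu\delta_m|\mu|^{-m}$. By Theorem 3.5, $m^2\eta_m^{1/m}$ tends to the constant in (4.4).

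*Eigenvalue error.* Applying $\mathcal P_\mu$ to (2.4) gives

$$\sum_{j<\nu}\frac{\pi_m^{(j)}(\mu)}{j!}\,\xi_j=\delta_m\mathcal P_\mu\phi_{m+1}.$$

The $\xi_j$ are linearly independent and $\|\phi_{m+1}\|_+\le C\sqrt m$. Hence $\pi_m^{(j)}(\mu)=O(\sqrt m\,\delta_m)$ for $j<\nu$. By (4.6) and Leibniz' rule, $p_m^{(j)}(\mu)=O(\eta_m)$ for $j<\nu$. Expanding $p_m$ about $\mu$, we see that each of its zeros $x$ satisfies

$$|x-\mu|^\nu\le C\eta_m.\tag{4.7}$$

This proves (4.5).

*Residual.* Let $\tilde\pi_m(x)=\mu^{-m}\pi_m(x)/(x-\mu_m)$ and $y_m=\tilde\pi_m(\mathcal A)\phi_1\in\mathrm K_m$. Then

$$(\mathcal A-\mu_m)y_m=\mu^{-m}\delta_m\phi_{m+1}.\tag{4.8}$$

Thus $y_m$ is a Ritz function. It is a multiple of $\psi_m$, because $\Psi_m$ is unreduced.

The right-hand side of (4.8) tends to zero in $X_+$, and $\mathcal A-\mu_m$ has a uniformly bounded inverse on $\ker\mathcal P_\mu$ for large $m$. Therefore $(I-\mathcal P_\mu)y_m\to0$. Furthermore,

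$$\tilde\pi_m(x)=(x/\mu)^m\,g_m(x)\,\frac{p_m(x)}{x-\mu_m}.$$

By (4.7), the coefficients of the last factor differ from those of $(x-\mu)^{\nu-1}$ by $O(\eta_m^{1/\nu})$. Each Taylor coefficient of $(x/\mu)^m$ at $\mu$ grows only polynomially in $m$. So the Taylor coefficients of $\tilde\pi_m$ at $\mu$ of order less than $\nu-1$ tend to zero, and the one of order $\nu-1$ tends to $g(\mu)$.

It follows that $y_m\to g(\mu)\xi_{\nu-1}$ in $X_+$. This limit is an eigenfunction, hence a nonzero continuous function, so $\|y_m\|$ has a positive limit. Now (4.4) follows from (4.8) and Theorem 3.5.

*Sharpness.* Let $\mathcal E=\emptyset$. By (4.6), and by (4.7) for the other $\nu-1$ zeros of $p_m$,

$$c\,|\mu|^{-m}|\pi_m(\mu)|\le|p_m(\mu)|\le C|\mu_m-\mu|\,\eta_m^{1-1/\nu}.$$

Hence $|\mu_m-\mu|\ge c\,m^{-\nu}\big(|\pi_m(\mu)|/\delta_m\big)\eta_m^{1/\nu}$. Proposition 4.3 gives equality in (4.5). $\square$

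The set $\mathcal E$ contains only $o(\sqrt m)$ of the first $m$ iterations. The theorem has the following consequence for the symmetry of the computed spectrum.

**Corollary 4.5.** *Let $\lambda_0\ne0$ be a semisimple, purely imaginary eigenvalue that is present in $\phi_1$. For all large $m\notin\mathcal E$, exactly one Ritz value $\mu_m$ lies near $\mu$, and it is real and simple. The computed pair $\pm\lambda_m=\pm\sqrt{1/\mu_m+\sigma^2}$ is purely imaginary. With the sign chosen so that $\lambda_m\to\lambda_0$, the statements of Theorem 4.4 on $|\mu_m-\mu|$ hold for $|\lambda_m-\lambda_0|$, with $\nu=1$. The same is true with "real" in place of "purely imaginary".*

*Proof.* Here $\nu(\mu)=1$ and $\mu$ is real. Since $\Psi_m$ is real, its only eigenvalue in a small disc around $\mu$ is real. The real number $1/\mu_m+\sigma^2$ tends to $\lambda_0^2\ne0$ and eventually has the same sign. Finally, $\lambda\mapsto1/(\lambda^2-\sigma^2)$ is locally invertible at $\lambda_0$. $\square$

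When the spectrum is simple, the method recovers the whole characteristic function.

**Corollary 4.6.** *Suppose that all zeros of $\det M$ are simple. For almost every real constant initial function of norm one,*

$$\det\big(I-(\lambda^2-\sigma^2)\Psi_m\big)\to\frac{\det M(\lambda)}{\det M(\sigma)}$$

*locally uniformly as $m\to\infty$ outside $\mathcal E$. If moreover $H_K$ is nonsingular, then $\tau_{\rm e}=2n\tau$ for these initial functions.*

*Proof.* As $\det M$ is even and has simple zeros, $M(0)$ is nonsingular. By Remark 3.6 there is no breakdown. By (3.1) and (3.2), an eigenvalue is present if it is a pole of $M(\lambda)^{-1}M(0)x_0$. This fails only on a proper subspace, so almost every $x_0$ gives $\nu(\mu)=1$ for all $\mu$. As a function of $z$, $\det M$ is entire of order at most $1/2$. Hadamard's theorem identifies $\det M(\lambda)/\det M(\sigma)$ with (2.7).

Since $Dr$ is entire, $D$ vanishes at every eigenvalue. Thus $\Delta=\det M/D$ has no zeros, and by Hadamard's theorem it has width zero. If $H_K$ is nonsingular, then $4n\tau=\operatorname{width}\det M=\operatorname{width}D\le2\tau_{\rm e}$. Now use (3.3). $\square$

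*Remark 4.7.* If the algorithm is run with $\langle\cdot,\cdot\rangle_+$ in place of (2.3), then $\Pi_m=P_m$. The same proofs give the first two assertions of Theorem 4.4 with $\mathcal E=\emptyset$, for arbitrary delays and with the same constant.

## 5. Illustration

The first example of [1] has the single delay $\tau=1$ and can be written as

$$M(\lambda)=\begin{bmatrix}-p(-\lambda)&-0.1\\-a_0&p(\lambda)\end{bmatrix},\qquad p(\lambda)=\lambda+10+a_1e^\lambda.$$

Here $a_1=3\pi^2/(80+4\pi)$ and $a_0=-10|p(\jmath\pi)|^2$. Both $\jmath\pi/2$ and $\jmath\pi$ are eigenvalues. The initial function is the constant $x_0=[0.6\ \ 0.8]^\top$, and $[\beta_1\ \ \beta_2]^\top:=M(0)x_0$ has $\beta_1\ne0$.

Up to a common factor in $\mathbb F$, two entries of $\tilde N$ are $\beta_1p+0.1\beta_2$ and $\beta_1p^*+0.1\beta_2$. As Laurent polynomials in $e^\lambda$, each has one root in $\mathbb F$, and these roots differ. So the entries of $\tilde N$ are coprime. Its width is $2$, which gives $\tau_{\rm e}=2$.

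We have $\det M(\jmath\omega)=-|p(\jmath\omega)|^2-0.1a_0$. The derivative of $|p(\jmath\omega)|^2$ is $2\omega-18a_1\sin\omega+2a_1\omega\cos\omega$, which does not vanish at $\pi/2$ or $\pi$. Both eigenvalues are therefore simple. They are also present, because $\beta_1p(\jmath\omega)+0.1\beta_2$ has nonzero imaginary part at these points.

Consequently, for every admissible shift, each of the two pairs $\pm\jmath\omega$ is eventually approximated by exactly one pair. This pair is purely imaginary, and

$$\limsup_{m\to\infty}\;m^2|\lambda_m-\jmath\omega|^{1/m}=\frac{e^2}4\,|\omega^2+\sigma^2|.$$

The rate is governed by twice the delay, although all functions in the algorithm are defined on $[-1,1]$.

## 6. Conclusions and outlook

Under Assumption 2.1 and in exact arithmetic, we determined the number of Ritz values that converge to each eigenvalue and the exact rate of their residuals. The initial function enters these asymptotic quantities only through the integers $\nu(\mu)$ and the effective delay. The neutrality proved in [1] also acquires an analytic role: in the nondegenerate case it makes the point evaluation bounded on the Krylov subspace.

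Three questions remain. First, we do not know whether exceptional iterations really occur for incommensurate delays and a degenerate initial function. Second, our results do not say when the asymptotic regime begins, and for large $n$ this may be late. Third, it would be useful to extend the analysis to the finite precision algorithm with enforced neutrality.

## Appendix A. Proof of Proposition 3.2

Let $\mathcal I$ be the ideal of $\mathcal Q$ generated by the entries of $N$.

**Step 1: an element of small width.** Let $\gamma_1,\dots,\gamma_d$ be a basis of $\Gamma$, and put $x_i=e^{\gamma_i\lambda}$. Up to a common unit of $\mathcal Q$, the entries of $N$ are polynomials in $R=\mathbb F[x_1,\dots,x_d]$ without a common factor. Let $\mathcal I_0\subset R$ be the ideal they generate. Primes of height one in $R$ are principal, so none contains $\mathcal I_0$. Hence either $\mathcal I_0=R$, which is always the case when $d=1$, or $\dim R/\mathcal I_0\le d-2$.

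In the first case put $E_1=1$. In the second case $\varepsilon>0$. The affine Hilbert polynomial has degree equal to the dimension [11, Chapter 11]. Thus the monomials of degree at most $k$ span a space of dimension $O(k^{d-2})$ modulo $\mathcal I_0$.

There are at least $k^d/d!$ such monomials, and their exponents, as elements of $\mathcal Q$, lie in an interval of length $O(k)$. Some interval of length $\varepsilon$ therefore contains the exponents of at least $ck^{d-1}$ of them, with $c>0$ independent of $k$. For large $k$ these monomials are linearly dependent modulo $\mathcal I_0$. This gives $0\ne E_1\in\mathcal I$ of width at most $\varepsilon$.

In both cases, $E=E_1E_1^*\in\mathcal I$ is even and nonzero, with exponents in $[-\varepsilon,\varepsilon]$.

**Step 2: reduced relations.** By (3.4),

$$\operatorname{diag}(M,M^*)\,N=D\begin{bmatrix}b\\b^*\end{bmatrix}.$$

Multiply this identity by $4n-1$ independent row vectors over $\mathbb F$ that annihilate the last vector. Since $\det M\not\equiv0$, we obtain vectors $S_1,\dots,S_{4n-1}$ that are linearly independent over $\mathcal Q$, have width at most $2\tau$, and satisfy $S_i^\top N=0$.

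We adapt the row reduction of polynomial matrices [8] to real exponents. For a vector $y\ne0$, let $\operatorname{lc}y\in\mathbb F^{4n}$ be the coefficient of its largest exponent $t=\deg^+y$. If $\operatorname{lc}y=\sum_j\beta_j\operatorname{lc}S_j$ with $\beta_j\in\mathbb F$, a *reduction* replaces $y$ by

$$y-\sum_j\beta_je^{(t-\deg^+S_j)\lambda}S_j.$$

This removes the exponent $t$. Any new exponent has the form $t-\gamma$, where $\gamma$ belongs to a finite subset of $(0,2\tau]$ that depends only on the $S_j$. Repeated reductions by fixed $S_j$ can thus produce only finitely many exponents above any given bound. An infinite sequence of reductions therefore forces $\deg^+y\to-\infty$.

For $i=2,\dots,4n-1$ in turn, reduce $S_i$ by $S_1,\dots,S_{i-1}$ for as long as possible. This keeps the width at most $2\tau$ and leaves the $i\times i$ minors of $[S_1\ \cdots\ S_i]$ unchanged. One of these minors is nonzero, and its largest exponent is at most $\sum_{j\le i}\deg^+S_j$. So $\deg^+S_i$ is bounded below, and the process terminates.

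Afterwards the $4n-1$ vectors $\operatorname{lc}S_i$ are linearly independent and annihilate $\operatorname{lc}N$. They therefore span its annihilator. The mirrored procedure gives a second family with the same property for the coefficients of the smallest exponents.

**Step 3: division.** Let $0\ne f=y^\top N\in\mathcal I$ have its exponents in $(-\tau_{\rm e},\tau_{\rm e}]$. We claim that $y$ can be chosen with exponents in $(-\tau,\tau]$.

If $\deg^+y>\tau$, then $\deg^+y+\deg^+N>\tau_{\rm e}$, so $\operatorname{lc}y$ annihilates $\operatorname{lc}N$. A reduction is then possible, and it does not change $y^\top N$. After finitely many reductions, $\deg^+y\le\tau$.

If now $t=\deg^-y\le-\tau$, then $t+\deg^-N\le-\tau_{\rm e}$, and a mirrored reduction is possible. It creates only exponents in $(t,t+2\tau]$, none of which exceeds $\tau$. Finitely many such reductions prove the claim.

By symmetry, the claim also holds for the intervals $[-\tau_{\rm e},\tau_{\rm e})$ and $[-\tau,\tau)$.

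**Step 4: uniformity in $s$.** Put $a=\tau_{\rm e}-\varepsilon$. For $s\in(-a,a]$, Step 3 gives $e^{s\lambda}E=y^\top N$ with the exponents of $y$ in $(-\tau,\tau]$. For $\gamma\le0$ close to zero, the vector $e^{\gamma\lambda}y$ has exponents in $[-\tau,\tau]$ and solves the equation for $s+\gamma$. For $s\in[-a,a)$, the symmetric claim covers a right neighbourhood of $s$.

By compactness of $[-a,a]$, finitely many vectors $y$ suffice. Multiplying them and $E$ by a common even polynomial clears all denominators. $\square$

## Appendix B. Proof of Lemma 3.3

**Upper bound.** From $\cosh(\lambda\cdot)=(I-\lambda^2\mathcal V^2)^{-1}1$ we get

$$c_j=\mathcal V^{2j}(I-\sigma^2\mathcal V^2)^{-j-1}1.$$

Let $T_{2m}$ be the Chebyshev polynomial, and put

$$p(s)=\frac{2(a/2)^{2m}}{(2m)!}T_{2m}(s/a)=\sum_{k=0}^m\alpha_k\frac{s^{2m-2k}}{(2m-2k)!},\qquad \alpha_k=\Big(\!-\frac{a^2}4\Big)^k\frac{(2m-k-1)!}{k!\,(2m-1)!}.$$

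Let $g=(I-\sigma^2\mathcal V^2)^{-m-1}p$. Write $p=\sum_k\alpha_k\mathcal V^{2m-2k}1$, and expand each power by means of

$$x^{m-k}=x^{m-k}\big((1-\sigma^2x)+\sigma^2x\big)^k,\qquad x=\mathcal V^2.$$

This shows that $g\in\beta_mc_m+\mathrm S_m$, where $\beta_m=\sum_k\alpha_k\sigma^{2k}$. As $\alpha_0=1$ and $|\alpha_k|\le(a^2/(4m))^k/k!$, we have $\beta_m\to1$. By (2.5) and Markov's inequality,

$$\|g/\beta_m\|_{l,a}\le e^{o(m)}\frac{(a/2)^{2m}}{(2m)!}.$$

**Lower bound.** Let $g\in c_m+\mathrm S_m$ and $h(s)=(1-s^2/a^2)^{2m}$. Since $h$ has zeros of order $2m$ at $\pm a$, integration by parts gives

$$\int_{-a}^ag\,(\partial^2-\sigma^2)^mh\,ds=\int_{-a}^ah(s)\cosh(\sigma s)\,ds.$$

The right-hand side is asymptotic to a positive multiple of $m^{-1/2}$. With $\mathcal V$ denoting integration from $-a$,

$$(\partial^2-\sigma^2)^mh=(I-\sigma^2\mathcal V^2)^mh^{(2m)}.$$

Rodrigues' formula for the Legendre polynomials gives $\|h^{(2m)}\|_{0,a}=(2/a)^{2m}(2m)!$. By (2.5),

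$$1\le e^{o(m)}(2/a)^{2m}(2m)!\,\|g\|_{0,a}.\qquad\square$$

## Appendix C. Nondegeneracy is generic

**Lemma C.1.** *Fix $n$, the delays and $\sigma$. Consider real data $(H_0,\dots,H_K,x_0)$ subject to Assumption 1.1. Outside a proper algebraic subset, $\sigma$ is not an eigenvalue and the constant initial function $x_0$ gives $Z=\mathbb C^{2n}$.*

*Proof.* By (2.1), the vectors $(\mathcal A^jx_0)(0)$ are rational functions of the data, with powers of $\det M(\sigma)$ as denominators. It suffices to give one instance in which they span $\mathbb C^{2n}$.

Choose distinct nonzero real numbers $\beta_1,\dots,\beta_n$ with $\beta_i\cosh(\sigma\tau)\ne\sigma^2$, and take

$$H_0=\begin{bmatrix}0&0\\I_n&0\end{bmatrix},\qquad H_{\pm K}=\frac12\begin{bmatrix}0&\operatorname{diag}(\beta_i)\\0&0\end{bmatrix},\qquad M(0)x_0=[1\ \cdots\ 1]^\top,$$

with all other $H_k$ equal to zero.

If $v^\top$ annihilates $Z$, then it annihilates the value of $r(\lambda)$ at $\theta=0$. By (3.1) and (3.2), the function $v^\top\big(M(\lambda)^{-1}+M(-\lambda)^{-1}\big)M(0)x_0$ is then rational. Up to an additive constant, it equals

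$$2\sum_{i=1}^n\frac{v_i\lambda^2+v_{n+i}}{\lambda^2-\beta_i\cosh(\lambda\tau)}.$$

Since $\cosh(\lambda\tau)$ is transcendental over $\mathbb F$, uniqueness of partial fractions gives $v=0$. $\square$
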